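\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\begin{frontmatter}

\title{Inversion of Block Matrices of $\phi$-Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with linear systems whose coefficient matrix is the $k\times k$ block matrix $\Phi_\ell(A)=[\phi_{\ell+i+d_j}(A)]$, $0\le i<k$, where $\ell\ge1$ and $0=d_1<\dots<d_k$ are arbitrary integers. They arise when a polynomial source $\B f$ with $k$ prescribed exponents is recovered from $k$ consecutive time moments of the solution of $\B u'=A\B u+\B f(t)$. We prove that $\Phi_\ell(A)$ is invertible if the eigenvalues of $A$ lie in the half-plane $\Re z<\ell-1$, and that no larger abscissa works for all $k$. For $\ell\ge2$, under the same assumption, Newton's iteration started from $\Phi_\ell(A)^{-1}$ converges to $\Phi_{\ell+1}(A)^{-1}$. For $\ell\ge2$ and spectra in $\Re z\le0$ we also construct a convergent starting point for $\Phi_\ell(A)^{-1}$ which is affine in $A$. Its residual has spectral radius at most $k/(k+\ell-2)$ when $\ell\ge3$. If $A$ is dissipative, the same matrix is a preconditioner with a GMRES bound independent of $A$ and of its size.
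\end{abstract}

\end{frontmatter}

\section{Introduction}

The functions $\phi_\ell(z)=\sum_{n\ge0}z^n/(n+\ell)!$ describe the response of a linear differential system to a polynomial source, and for this reason they are the basis of exponential integrators \cite{HO}. Their reciprocals $\psi_\ell=1/\phi_\ell$ are needed when the source is unknown and has to be found from the solution (see \cite{TE} for the uniqueness theory).

Rational approximations of $\psi_1(A)$ are given in \cite{BEG}. Gemignani \cite{G} showed that, for $\ell\ge1$, Newton's iteration started from $\psi_\ell(A)$ converges to $\psi_{\ell+1}(A)$ if the eigenvalues of $A$ satisfy $|\Im z|\le\pi/2$, and derived a preconditioned GMRES method. A scaling-and-squaring method for spectra in the left half-plane is proposed in \cite{AG}. These methods recover a single unknown vector.

Two applications are described in \cite{G}: a constant source is found from the mean value of the solution, and a source proportional to $t$ is found from its final value. Both lead to the matrix $\phi_2(A)$. This coincidence reflects a Hankel structure. Let $A\in\mathbb C^{N\times N}$, let $0\le n_1<\dots<n_k$ be integers, and consider
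\begin{equation}\label{ode}
\B u'(t)=A\B u(t)+\sum_{j=1}^k\frac{t^{n_j}}{n_j!}\,\B p_j,\quad \B u(0)=\B u_0 .
\end{equation}
The solution is $\B u(t)=e^{tA}\B u_0+\sum_jt^{n_j+1}\phi_{n_j+1}(tA)\B p_j$. Hence the moments
\[
\B w_0=\B u(1),\qquad \B w_i=\int_0^1\frac{(1-t)^{i-1}}{(i-1)!}\,\B u(t)\,dt,\quad i\ge1,
\]
satisfy
\begin{equation}\label{moments}
\B w_i=\phi_i(A)\B u_0+\sum_{j=1}^k\phi_{i+n_j+1}(A)\B p_j,\quad i\ge0 .
\end{equation}
It is then natural to ask whether several vectors can be recovered at once. The two applications extend as follows.
\begin{enumerate}
\item {\tt A nonlocal problem with several parameters.} Find $\B p_1,\dots,\B p_k$ from $\B u_0$ and the integrals $\int_0^1t^i\B u(t)\,dt$, $0\le i<k$. These integrals carry the same information as $\B w_1,\dots,\B w_k$.
\item {\tt A two-point problem with additional moments.} Find $\B p_1,\dots,\B p_k$ from $\B u_0$, $\B u(1)$ and the first $k-1$ of those integrals, that is, from $\B u_0$ and $\B w_0,\dots,\B w_{k-1}$.
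\end{enumerate}
In general, if $\B w_a,\dots,\B w_{a+k-1}$ are known, we set $\ell=a+n_1+1$ and $d_j=n_j-n_1$. The coefficient matrix of \eqref{moments} is then $\Phi_\ell(A)$, where
\begin{equation}\label{Phi}
\Phi_\ell(z)=\left[\begin{array}{ccc}
\phi_{\ell+d_1}(z)&\cdots&\phi_{\ell+d_k}(z)\\
\vdots&&\vdots\\
\phi_{\ell+k-1+d_1}(z)&\cdots&\phi_{\ell+k-1+d_k}(z)
\end{array}\right],\quad 0=d_1<\dots<d_k .
\end{equation}
We write $\Psi_\ell=\Phi_\ell^{-1}$, and we call the exponents \emph{gap-free} if $d_j=j-1$ for all $j$.

Our main result is that $\Phi_\ell(A)$, $\ell\ge1$, is invertible whenever the eigenvalues of $A$ satisfy $\Re z<\ell-1$, for any number of blocks and any exponents (Proposition \ref{pinv}). In particular, both problems are uniquely solvable for every $A$ with spectrum in the open left half-plane. The abscissa $\ell-1$ is the largest one valid for all $k$ (Proposition \ref{psharp}). The kind of data matters here: with two values of $\B u$ in place of two moments, uniqueness can fail for such an $A$ (Section \ref{sex}).

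The proof also provides algorithms. For $\ell\ge2$ the Newton step of \cite{G}, from $\Psi_\ell(A)$ to $\Psi_{\ell+1}(A)$, converges for all spectra in this half-plane. A step in the opposite direction does so for every $\ell\ge1$ (Proposition \ref{pnewton}). For spectra in $\Re z\le0$ and orders at least two, the recursion on the order can be avoided, because there is a convergent starting point which is affine in $A$ (Proposition \ref{paffine}). For dissipative $A$ it yields a Krylov-type method whose convergence bound involves neither $N$, nor $\|A\|_2$, nor the conditioning of the eigenvectors (Proposition \ref{pgmres}).

The closest earlier results concern zeros of hypergeometric functions. For $k=1$ the invertibility statement follows from P\'olya's theorem on Laplace transforms of monotone densities \cite{Po}. Karp and L\'opez \cite{KL} use the same criterion for a class of functions ${}_pF_p$. It does not apply to $\det\Phi_\ell$ for $k\ge2$, since the density then vanishes at both endpoints. For gap-free exponents $\det\Phi_\ell(z)$ is a multiple of ${}_1F_1(k;2k+\ell-1;z)$, which occurs in the remainder of a Pad\'e approximant of $e^z$. Its zeros are known to lie in $\Re z\ge0$ \cite{SV,BMN}. The abscissa $\ell-1$ for this function agrees with a statement announced without proof by Tsvetkov, which is not valid for all real parameters (see \cite{BMN}). The proofs in \cite{SV,BMN} apply Hille's method \cite{Hi} of integrating along rays to a second order differential equation. We use the same idea for a system of order $k+1$ and an indefinite quadratic form. To our knowledge, the case of exponents with gaps and the iterative inversion of $\Phi_\ell(A)$ for $k\ge2$ have not been studied.

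The plan of the paper is the following. Section \ref{spre} fixes the notation and establishes a determinantal identity. Invertibility is proved in Section \ref{sinv}. Newton's iteration is analyzed in Section \ref{snew} and the Krylov-type method in Section \ref{skry}. Section \ref{sex} contains examples, and Section \ref{scon} lists what remains open. Each proposition is stated at the end of the argument which proves it.

\section{Preliminaries}\label{spre}

For $n\ge0$ we have
\begin{equation}\label{phi}
\phi_{n+1}(z)=\frac1{n!}\int_0^1e^{(1-\theta)z}\theta^n\,d\theta,\qquad \phi_n(z)=z\phi_{n+1}(z)+\frac1{n!}.
\end{equation}
Therefore, with $K_\ell=\Phi_\ell(0)$,
\begin{equation}\label{rec}
\Phi_\ell(z)=z\Phi_{\ell+1}(z)+K_\ell,\quad \ell\ge0 .
\end{equation}
If $M(z)=[m_{ij}(z)]$ is analytic near the spectrum of $A$, then $M(A)$ denotes the block matrix $[m_{ij}(A)]$. By reducing $A$ to Schur form one sees that the eigenvalues of $M(A)$ are those of the matrices $M(\lambda)$, where $\lambda$ runs over the eigenvalues of $A$. All norms are 2-norms.

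Newton's iteration for the inverse of $B$ is
\begin{equation}\label{newton}
X_{n+1}=2X_n-X_nBX_n,\quad n\ge0 .
\end{equation}
With $R=I-X_0B$ it satisfies $I-X_nB=R^{2^n}$. Thus it converges quadratically if the spectral radius $\rho(R)$ is less than $1$.

\subsection{Two Differential Systems}

Fix $\ell\ge1$ and set
\[
b_j=\ell+k-1+d_j,\qquad c_j=\prod_{i\ne j}\frac{b_i-b_j+1}{b_i-b_j},\qquad \eta=\frac{k}{b_1}=\frac{k}{k+\ell-1}.
\]
The numbers $c_j$ do not depend on $\ell$. Up to normalization, they are the weights of the Perelomov--Popov measure of representation theory (compare \cite{BG}). Since $b_i-b_j$ is a nonzero integer, $c_j\ge0$, with equality exactly when $b_j-1$ is one of the $b_i$. We put $v_j=\sqrt{b_jc_j}$. Expansion in partial fractions gives
\begin{equation}\label{pf1}
\prod_{j=1}^k\frac{b_j+1-t}{b_j-t}=1+\sum_{j=1}^k\frac{c_j}{b_j-t},\qquad \sum_{j=1}^kc_j=k,
\end{equation}
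where the second relation comes from the terms of order $1/t$ at infinity. After multiplication by $-t$ this becomes
\begin{equation}\label{pf2}
-t\prod_{j=1}^k\frac{b_j+1-t}{b_j-t}=k-t-\sum_{j=1}^k\frac{v_j^2}{b_j-t}.
\end{equation}

We introduce the entire functions
\[
f(z)=\sum_{n=0}^\infty\frac{(-z)^n}{n!\prod_i(n+b_i+1)},\qquad
g_j(z)=\sum_{n=0}^\infty\frac{(-z)^n}{n!\,(n+b_j)\prod_i(n+b_i+1)} .
\]
Comparing coefficients, and using \eqref{pf2} at $t=-n$, we find
\begin{equation}\label{sysf}
zf'=-(k+z)f+\sum_jv_j^2g_j,\qquad zg_j'=f-b_jg_j .
\end{equation}

Next, let $t^{\underline n}=t(t-1)\cdots(t-n+1)$, and let $L_s$ be the linear functional on polynomials in $t$ defined by $L_s[t^{\underline n}]=s^n$. For $s>0$ it is the Poisson mean. On this basis one checks the first two of the rules
\begin{equation}\label{rules}
\begin{gathered}
L_s[tq(t-1)]=sL_s[q],\qquad L_s[q(t+1)]=\Bigl(1+\frac d{ds}\Bigr)L_s[q],\\
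L_s[tq(t)]=s\Bigl(1+\frac d{ds}\Bigr)L_s[q],
\end{gathered}
\end{equation}
and the third follows from them. Define
\[
P(s)=L_s\Bigl[\prod_i(b_i-t)\Bigr],\qquad Q_j(s)=L_s\Bigl[\prod_{i\ne j}(b_i-t)\Bigr].
\]
The leading term of $P$ is $(-s)^k$, and $Q_j$ has degree $k-1$. These polynomials satisfy
\begin{equation}\label{sysP}
sP'=kP-\sum_jv_j^2Q_j,\qquad sQ_j'=(b_j-s)Q_j-P .
\end{equation}
Indeed, \eqref{rules} gives $sP'=L_s[tq(t)-tq(t-1)]$ with $q(t)=\prod_i(b_i-t)$, and \eqref{pf2} turns this into the first equation. The second equation is the last rule in \eqref{rules} applied to $\prod_{i\ne j}(b_i-t)$.

Finally, let $\B v=[v_1,\dots,v_k]^T$, and define the vectors $\B x(z)$ and $\B y(s)$ by
\[
x_j(z)=v_j\frac{g_j(z)}{f(z)},\qquad y_j(s)=v_j\frac{Q_j(s)}{P(s)} .
\]
Since $L_0[q]=q(0)$, we have $P(0)>0$ and
\begin{equation}\label{zero}
x_j(0)=y_j(0)=\frac{v_j}{b_j},\qquad \|\B x(0)\|^2=\|\B y(0)\|^2=\sum_j\frac{c_j}{b_j}\le\eta\le1 .
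\end{equation}

\subsection{A Determinantal Identity}

We number the rows in \eqref{Phi} from $0$ to $k-1$. The $(i,j)$ entry of $K_\ell$ is $b_j^{\underline{k-1-i}}/b_j!$. Thus $K_\ell$ is a scaled Vandermonde matrix in the factorial basis, and it is invertible.

Let $U$ be the matrix with ones on the superdiagonal and zeros elsewhere, let $\B e$ be the last column of the identity, and let $\B r^T$ be the last row of $\Phi_{\ell+1}(z)$. Then $\Phi_{\ell+1}=U\Phi_\ell+\B e\B r^T$. By \eqref{rec} this means $(I-zU)\Phi_{\ell+1}=UK_\ell+\B e\B r^T$, and hence
\[
(I-zU)(\Phi_\ell-s\Phi_{\ell+1})=(I-sU)K_\ell+(z-s)\B e\B r^T .
\]
The entries of $\B r$ are $h(b_j)/b_j!$, where
\[
h(t)=\int_0^1e^{(1-\theta)z}\theta^t\,d\theta=e^z\sum_{n=0}^\infty\frac{(-z)^n}{n!\,(n+t+1)},\quad t>-1 .
\]
So, if $\B r^TK_\ell^{-1}=[q_0,\dots,q_{k-1}]$, the polynomial $q(t)=\sum_iq_it^{\underline{k-1-i}}$ interpolates $h$ at $b_1,\dots,b_k$. Moreover $(I-sU)^{-1}\B e=[s^{k-1},\dots,s,1]^T$. The formula for the determinant of a rank-one correction, together with \eqref{rules}, gives
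\begin{equation}\label{detT}
\frac{\det(\Phi_\ell-s\Phi_{\ell+1})}{\det K_\ell}=1+(z-s)L_s[q]=L_s[T],
\end{equation}
where $T(t)=1+zq(t)-tq(t-1)$.

The polynomial $T$ has degree at most $k$, so it is determined by its coefficient of $t^k$ and its values at $b_1,\dots,b_k$. From the series for $h$ we obtain the divided differences
\[
h[b_1,\dots,b_k]=(-1)^{k-1}e^zf(z),\qquad h[b_1,\dots,b_k,b_j-1]=(-1)^ke^zg_j(z),
\]
where a repeated node is allowed. The coefficient of $t^k$ in $T$ is therefore $(-1)^ke^zf(z)$. Integration by parts gives $1+zh(t)=th(t-1)$ for $t>0$. By the formula for the interpolation error,
\[
T(b_j)=b_j\bigl(h(b_j-1)-q(b_j-1)\bigr)=e^zv_j^2g_j(z)\prod_{i\ne j}(b_i-b_j).
\]
It follows that
\[
T(t)=e^z\Bigl(f(z)\prod_i(b_i-t)+\sum_jv_j^2g_j(z)\prod_{i\ne j}(b_i-t)\Bigr).
\]
Substitution in \eqref{detT} proves the first identity below. The second one is obtained by comparing the coefficients of $s^k$.

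\begin{proposition}\label{pdet}
For $\ell\ge1$ and all $z,s\in\mathbb C$,
\begin{align}
\det\bigl(\Phi_\ell(z)-s\Phi_{\ell+1}(z)\bigr)&=e^z\Bigl(f(z)P(s)+\sum_jv_j^2g_j(z)Q_j(s)\Bigr)\det K_\ell,\label{pencil}\\
\det\Phi_{\ell+1}(z)&=e^zf(z)\det K_\ell .\label{det}
\end{align}
\end{proposition}

Where $f(z)P(s)\ne0$, the right-hand side of \eqref{pencil} equals
\begin{equation}\label{fact}
e^zf(z)P(s)\bigl(1+\B x(z)^T\B y(s)\bigr)\det K_\ell .
\end{equation}
Hence the pencil is nonsingular if, in addition, $\|\B x(z)\|\,\|\B y(s)\|<1$. The two vectors can be estimated separately.

\section{Invertibility of Block Matrices of $\phi$-Functions}\label{sinv}

Let $\Omega_\ell$ be the closed half-plane $\Re z\le\ell-1$, with one exception: if $\ell=1$ and the exponents are gap-free, then $\Omega_1$ is the open half-plane $\Re z<0$.

Fix $z$ with $\Re z\le\ell-1$ and set $E(r)=|f(rz)|^2-\sum_jv_j^2|g_j(rz)|^2$ for $0\le r\le1$. When we differentiate by means of \eqref{sysf}, the mixed terms cancel and
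\[
\frac r2E'(r)=-(k+r\Re z)|f(rz)|^2+\sum_jv_j^2b_j|g_j(rz)|^2 .
\]
We add $b_1E(r)$, multiply by $2r^{2b_1-1}$ and integrate. Since $b_1-k=\ell-1$ and $b_j-b_1=d_j$, the result is
\begin{equation}\label{energy}
E(1)=2\int_0^1r^{2b_1-1}\Bigl((\ell-1-r\Re z)|f(rz)|^2+\sum_jv_j^2d_j|g_j(rz)|^2\Bigr)dr .
\end{equation}
Both terms of the integrand are nonnegative. If $\ell\ge2$ or $\Re z<0$, the first one is positive for small $r>0$. If $d_j-d_{j-1}\ge2$ for some $j$, then $v_j^2d_j>0$ and the second one is positive for small $r$. Thus $E(1)>0$ for every $z\in\Omega_\ell$.

In the remaining case $\ell=1$, $\Re z=0$ and $v_2=\dots=v_k=0$, so that $E(1)=0$. If $f(z)=0$, then $z\ne0$ and $g_1(z)=0$. By \eqref{sysf} the pair $(f,g_1)$ solves a homogeneous linear system which is regular away from the origin. It would follow that $f\equiv0$, which is false. We have proved the following bound.

\begin{proposition}\label{px}
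Let $\ell\ge1$ and $\Re z\le\ell-1$. Then $f(z)\ne0$ and $\|\B x(z)\|\le1$. The inequality is strict for $z\in\Omega_\ell$.
\end{proposition}

Now take $s=0$ in \eqref{fact}. By \eqref{zero} and Proposition \ref{px} we have $|\B x(z)^T\B y(0)|<1$ in $\Omega_\ell$. Hence $\det\Phi_\ell(z)\ne0$ there, and we reach our main result.

\begin{proposition}\label{pinv}
Let $k,\ell\ge1$, and let $0=d_1<\dots<d_k$ be integers. If all the eigenvalues of $A\in\mathbb C^{N\times N}$ lie in $\Omega_\ell$, then $\Phi_\ell(A)$ is invertible. In particular, if they have negative real part, then for any $\B u_0$ and any prescribed values of $k$ consecutive moments $\B w_a,\dots,\B w_{a+k-1}$, $a\ge0$, exactly one choice of $\B p_1,\dots,\B p_k$ in \eqref{ode} produces these values.
\end{proposition}

\subsection{Optimality of the Half-Plane}

For $\ell=1$ the abscissa cannot be increased, since $\phi_1(2\pi\iu)=0$. Let $\ell\ge2$ be fixed and take gap-free exponents. By \eqref{det} at order $\ell-1$ and Kummer's transformation, $\det\Phi_\ell(z)$ is a nonzero multiple of
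\[
w_k(z)={}_1F_1(k;\beta;z),\qquad \beta=2k+\ell-1 .
\]
We use an inequality of Saff and Varga \cite[Proposition 3.2]{SV}, also proved in \cite[Corollary 1(d)]{BMN}. For these parameters it states that every zero of $w_k$ satisfies
\begin{equation}\label{sv}
\beta(\beta-2)(\Re z)^2<(\ell-1)^2|z|^2 .
\end{equation}

Given $\epsilon>0$, we claim that $w_k$ has a zero with $|z|<(1+\epsilon)\beta$ for all large $k$. Otherwise, for infinitely many $k$, the function $\beta^{-1}\log w_k(\beta\zeta)$ has an analytic branch in $|\zeta|<1+\epsilon$ which vanishes at the origin. Its real part is at most $1+\epsilon$, because $|w_k(z)|\le e^{|z|}$. By the theorems of Borel--Carath\'eodory and Montel, a subsequence of the derivatives $u_k(\zeta)=w_k'(\beta\zeta)/w_k(\beta\zeta)$ converges locally uniformly to an analytic function $u$. Kummer's equation reads
\[
\zeta\bigl(u_k^2+u_k'/\beta\bigr)+(1-\zeta)u_k=k/\beta .
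\]
In the limit $\zeta u^2+(1-\zeta)u=1/2$, that is, $(2\zeta u+1-\zeta)^2=1+\zeta^2$. This is impossible, since the right-hand side has a simple zero at $\zeta=\iu$.

By \eqref{sv}, the zero just found has real part less than $(\ell-1)(1+\epsilon)\sqrt{\beta/(\beta-2)}$. Since $\epsilon$ is arbitrary and $\beta\to\infty$, we obtain the following.

\begin{proposition}\label{psharp}
For every $\ell\ge1$ and $\sigma>\ell-1$ there are $k\ge1$ and $z$ with $\Re z<\sigma$ such that the matrix $\Phi_\ell(z)$ with $k$ gap-free exponents is singular.
\end{proposition}

\section{Newton Iteration for Block Matrices of $\phi$-Functions}\label{snew}

The residuals of our starting points are governed by $\B x(z)^T\B y(s)$, and we now need this product also for $s\ne0$.

\subsection{Further Bounds}

Let $s\ne0$ and $\Re s\le0$. This time we set $E(r)=|P(rs)|^2-\sum_jv_j^2|Q_j(rs)|^2$ for $r\ge1$. By \eqref{sysP} and $b_j\ge k$,
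\[
\frac r2E'(r)=k|P(rs)|^2-\sum_jv_j^2(b_j-r\Re s)|Q_j(rs)|^2\le kE(r).
\]
Thus $r^{-2k}E(r)$ is nonincreasing. Its limit at infinity is $|s|^{2k}$, so that $E(1)>0$. Together with \eqref{zero}, this shows that for every $\ell\ge1$
\begin{equation}\label{yleft}
P(s)\ne0,\quad \|\B y(s)\|\le1\qquad\text{for }\Re s\le0 .
\end{equation}

From now on in this subsection let $\ell\ge2$. We first improve the bounds in the left half-plane. With $D=\diag(b_1-k,\dots,b_k-k)$, the systems \eqref{sysf} and \eqref{sysP} give
\begin{equation}\label{ric}
\begin{aligned}
z\B x'&=\B v-(D-zI)\B x-(\B v^T\B x)\B x,\\
-s\B y'&=\B v-(D-sI)\B y-(\B v^T\B y)\B y .
\end{aligned}
\end{equation}
Fix $z\ne0$ with $\Re z\le0$. For $\tau\le0$ let $\B\xi(\tau)$ be either $\B x(e^\tau z)$ or $\B y(e^{-\tau}z)$. In both cases $\|\B\xi\|\le1$, and by \eqref{ric}
\[
\frac12\frac d{d\tau}\|\B\xi\|^2\le(1-\|\B\xi\|^2)\,|\B v^T\B\xi|-\gamma,\qquad \gamma=\B\xi^*D\B\xi\ge(\ell-1)\|\B\xi\|^2 .
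\]
The Cauchy--Schwarz inequality yields
\[
|\B v^T\B\xi|^2\le\gamma\sum_j\frac{b_jc_j}{b_j-k}\le\gamma\,\frac{kb_1}{\ell-1}.
\]
If $\|\B\xi\|^2>\eta$, then $1-\|\B\xi\|^2<(\ell-1)/b_1$ and $\gamma>(\ell-1)\eta$, whence
\[
\frac12\frac d{d\tau}\|\B\xi\|^2\le\sqrt{\gamma(\ell-1)\eta}-\gamma<0 .
\]
So $\|\B\xi(0)\|^2>\eta$ would imply $\|\B\xi(\tau)\|\ge\|\B\xi(0)\|$ for all $\tau\le0$. But as $\tau\to-\infty$ the vector $\B\xi(\tau)$ tends to $\B x(0)$ or to $\B 0$, in contradiction with \eqref{zero}. Therefore $\|\B\xi(0)\|^2\le\eta$.

Next we extend \eqref{yleft} to $\Re s\le1/2$. Let a hat mark the quantities of order $\ell-1$, for which $b_j$ is replaced by $b_j-1$. The second rule in \eqref{rules} gives
\begin{equation}\label{hatP}
\hat P=P+P',
\end{equation}
while \eqref{pf1} at order $\ell-1$ gives
\[
P(s)=\hat P(s)+\sum_jc_j\hat Q_j(s)=\hat P(s)\bigl(1+\hat{\B y}(0)^T\hat{\B y}(s)\bigr).
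\]
For $\Re s\le0$ it follows from \eqref{yleft} that $|P/\hat P-1|\le1$, and so $\Re(\hat P/P)\ge1/2$. In terms of the zeros $s_1,\dots,s_k$ of $P$, this says that
\begin{equation}\label{logder}
-\Re\frac{P'(s)}{P(s)}=\sum_i\frac{\Re s_i-\Re s}{|s_i-s|^2}\le\frac12\qquad\text{for }\Re s\le0 .
\end{equation}
All the terms of the sum are positive. The choice $s=\iu\,\Im s_i$ shows that
\begin{equation}\label{roots}
\Re s_i\ge2,\quad 1\le i\le k .
\end{equation}

Let $s=1/2+\iu\tau$ with $\tau>0$. By \eqref{sysP} we have $\B v^T\B y(s)=k+\sum_is/(s_i-s)$, and hence
\[
\Im(\B v^T\B y)=\sum_i\frac{\tau\Re s_i-\frac12\Im s_i}{|s_i-s|^2}
\le\tau\sum_i\frac{\Re s_i}{|s_i-s|^2}
\le\frac{16}9\tau\sum_i\frac{\Re s_i}{|s_i-\iu\tau|^2}\le\frac89\tau .
\]
The first inequality holds because the nonreal zeros occur in conjugate pairs, and the upper zero of each pair is nearer to $s$. The other two follow from \eqref{roots} and \eqref{logder}.

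Suppose that $\|\B y(s)\|=1$ at such a point, and let $\gamma=\B y^*D\B y\ge\ell-1\ge1$. From \eqref{ric} we get $s(\B y^*\B y'+1)=\gamma+2\iu\,\Im(\B v^T\B y)$. Consequently
\[
\frac d{d\tau}\|\B y\|^2=-2\,\Im(\B y^*\B y')=\frac{2\bigl(\gamma\tau-\Im(\B v^T\B y)\bigr)}{|s|^2}>0 .
\]
Since $\B y\to\B 0$ as $\tau\to\infty$, this cannot happen at the largest $\tau$ for which $\|\B y\|=1$. So there is no such $\tau$, and $\|\B y\|<1$ for all $\tau>0$. By symmetry and continuity, $\|\B y\|\le1$ on the line $\Re s=1/2$. The rational function $\B y$ vanishes at infinity and has no poles in $\Re s\le1/2$, so the maximum principle extends the bound to this half-plane. These estimates, with Proposition \ref{px} and \eqref{yleft} for $\ell=1$, are collected as follows.

\begin{proposition}\label{pxy}
For $\ell\ge1$ and $\Re z\le0$ we have $f(z)P(z)\ne0$, $\|\B x(z)\|^2\le\eta$ and $\|\B y(z)\|^2\le\eta$. For $\ell\ge2$ and $\Re s\le1/2$ we have $P(s)\ne0$ and $\|\B y(s)\|\le1$.
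\end{proposition}

\subsection{Changing the Order}

Let $\ell\ge1$ and $\Re z\le\ell-1$. Then $\Phi_{\ell+1}(z)$ is invertible, by \eqref{det} and Proposition \ref{px}. The last $k-1$ rows of $\Phi_\ell$ are the first $k-1$ rows of $\Phi_{\ell+1}$, and the same holds for $K_{\ell-1}$ and $K_\ell$. Therefore
\[
C(z)=\Phi_\ell(z)\Psi_{\ell+1}(z)\qquad\text{and}\qquad C_\infty=K_{\ell-1}K_\ell^{-1}
\]
are companion matrices, which differ only in the first row.

Let $[a_0,\dots,a_{k-1}]$ be the first row of $C_\infty$. The first row of $K_{\ell-1}$ has entries $b_j^{\underline k}/b_j!$. Thus the polynomial $t^{\underline k}-\sum_ia_it^{\underline{k-1-i}}$ vanishes at every $b_j$, and it equals $\prod_j(t-b_j)$. Applying $L_s$ gives the first of the relations
\begin{equation}\label{char}
\det(C_\infty-sI)=P(s),\qquad \det(C(z)-sI)=P(s)+\sum_jv_jx_j(z)Q_j(s).
\end{equation}
The second one follows from Proposition \ref{pdet}. In particular, $C_\infty$ is invertible.

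To lower the order we take $B=\Phi_\ell(z)$ and $X_0=\Psi_{\ell+1}(z)C_\infty^{-1}$. The residual $R$ is similar to $I-C(z)C_\infty^{-1}$, which has rank at most one. By \eqref{char}, $\det(C(z)C_\infty^{-1})=1+\B x(z)^T\B y(0)$. Hence $\rho(R)=|\B x(z)^T\B y(0)|$. This number is less than $1$ in $\Omega_\ell$, and it is at most $\eta$ for $\Re z\le0$.

To raise the order let $\ell\ge2$ and $z\in\Omega_\ell$, and take $B=\Phi_{\ell+1}(z)$ and $X_0=\Psi_\ell(z)$. The eigenvalues of $R$ are the numbers $1-1/s$, where $s$ is a zero of \eqref{pencil}. By \eqref{fact} and Propositions \ref{px} and \ref{pxy}, every such zero has $\Re s>1/2$. This is equivalent to $|1-1/s|<1$. Passing from $z$ to $A$, we have the next result.

\begin{proposition}\label{pnewton}
Let all the eigenvalues of $A\in\mathbb C^{N\times N}$ lie in $\Omega_\ell$.
\begin{enumerate}
\item If $\ell\ge1$, iteration \eqref{newton} with $B=\Phi_\ell(A)$ and $X_0=\Psi_{\ell+1}(A)(K_\ell K_{\ell-1}^{-1}\otimes I)$ converges quadratically to $\Psi_\ell(A)$. If the eigenvalues also satisfy $\Re z\le0$, then $\rho(R)\le k/(k+\ell-1)$.
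\item If $\ell\ge2$, iteration \eqref{newton} with $B=\Phi_{\ell+1}(A)$ and $X_0=\Psi_\ell(A)$ converges quadratically to $\Psi_{\ell+1}(A)$.
\end{enumerate}
\end{proposition}

By Proposition \ref{psharp}, neither convergence statement holds for all $k$ with a larger abscissa. The restriction $\ell\ge2$ in the second one is necessary, since $\phi_2/\phi_1$ has a pole at $2\pi\iu$.

\subsection{A Starting Point Affine in $A$}

Let $\ell\ge1$ and $\Re z\le0$. Relation \eqref{rec} can be written as $\Psi_{\ell+1}(z)=K_\ell^{-1}(C(z)-zI)$. We replace $C(z)$ by $C_\infty$ and obtain the approximation
\begin{equation}\label{Y}
Y(z)=K_\ell^{-1}(C_\infty-zI),\qquad Y(A)=K_\ell^{-1}K_{\ell-1}K_\ell^{-1}\otimes I-K_\ell^{-1}\otimes A .
\end{equation}
The matrix
\begin{equation}\label{W}
W(z)=I-Y(z)\Phi_{\ell+1}(z)=K_\ell^{-1}\bigl(C(z)-C_\infty\bigr)\Phi_{\ell+1}(z)
\end{equation}
has rank at most one. So $Y\Phi_{\ell+1}$ has $k-1$ eigenvalues equal to $1$, and the remaining eigenvalue $\mu$ is its determinant. By \eqref{det} and \eqref{char}, $\mu=e^zf(z)P(z)$. At $s=z$ the left-hand side of \eqref{pencil} is $\det K_\ell$. Thus \eqref{fact} and Proposition \ref{pxy} give
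\begin{equation}\label{mu}
\mu=\frac1{1+\delta},\qquad \delta=\B x(z)^T\B y(z),\qquad |\delta|\le\eta .
\end{equation}

If $\ell\ge2$, then $\eta<1$. Writing $\delta=\eta\zeta$ with $|\zeta|\le1$, we find
\[
|1-(1-\eta^2)\mu|=\eta\,\Bigl|\frac{\eta+\zeta}{1+\eta\zeta}\Bigr|\le\eta .
\]
For gap-free exponents equality holds at $z=0$, where $\delta=\eta$ by \eqref{zero}.

If $\ell=1$, then \eqref{mu} gives $\Re\mu\ge1/2$, and we also need an upper bound for $|\mu|$. Let a tilde mark the quantities of order $2$, so that $\tilde\eta=k/(k+1)$ and $|\tilde\mu|\le k+1$. We compute $\det\Phi_2$ once from \eqref{det} at order $1$, and once from \eqref{fact} at order $2$ with $s=0$. Since $\det K_1=\tilde P(0)\det K_2$ by \eqref{char}, we get $f(z)=\tilde f(z)(1+\tilde{\B x}(z)^T\tilde{\B y}(0))$. In view of \eqref{hatP},
\[
\mu=\tilde\mu\,\bigl(1+\tilde{\B x}(z)^T\tilde{\B y}(0)\bigr)\Bigl(1+\frac{\tilde P'(z)}{\tilde P(z)}\Bigr).
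\]
The product of the first two factors has modulus at most $2k+1$. By \eqref{logder} and \eqref{roots} we have $\sum_i|\tilde s_i-z|^{-2}\le1/4$, and so $|\tilde P'/\tilde P|^2\le k/4$. Since $\Re(\tilde P'/\tilde P)<0$, the last factor has squared modulus at most $1+k/4$. Therefore $|\mu|^2\le\nu/4$ with $\nu=(2k+1)^2(k+4)$, and
\[
\Bigl|1-\frac2\nu\mu\Bigr|^2\le1-\frac2\nu+\frac1\nu=1-\frac1\nu .
\]

Accordingly, we define
\begin{equation}\label{const}
(\omega,\varrho)=\begin{cases}
\bigl(1-\eta^2,\ \eta\bigr),\quad \eta=k/(k+\ell-1),&\text{if }\ell\ge2,\\[2pt]
\bigl(2/\nu,\ \sqrt{1-1/\nu}\bigr),\quad \nu=(2k+1)^2(k+4),&\text{if }\ell=1 .
\end{cases}
\end{equation}
In both cases $|1-\omega\mu|\le\varrho$ and $0\le1-\omega\le\varrho<1$. This proves the following.

\begin{proposition}\label{paffine}
Let $\ell\ge1$, and let all the eigenvalues of $A\in\mathbb C^{N\times N}$ satisfy $\Re z\le0$. Then iteration \eqref{newton} with $B=\Phi_{\ell+1}(A)$ and $X_0=\omega Y(A)$ converges quadratically to $\Psi_{\ell+1}(A)$, and $\rho(R)\le\varrho$ for every choice of the exponents. If $\ell\ge2$, the exponents are gap-free and $A$ is singular, then $\rho(R)=\varrho=k/(k+\ell-1)$.
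\end{proposition}

The constant $\nu$ is not claimed to be sharp. For $\Psi_2(A)$ one can instead compute $\Psi_3(A)$ by Proposition \ref{paffine} and then lower the order by Proposition \ref{pnewton}. Both stages have $\rho(R)\le k/(k+1)$. If the spectrum lies in $\Omega_1$, a further stage gives $\Psi_1(A)$.

\section{A Krylov-type Method for the Recovery of the Source}\label{skry}

For large $N$ we want to solve $\Phi_{\ell+1}(A)\B p=\B a$, $\ell\ge1$, without forming the matrix. By \eqref{moments}, a product with $\Phi_{\ell+1}(A)$ amounts to solving one direct problem \eqref{ode} with $\B u_0=\B 0$ and recording $k$ moments. A product with $Y(A)$ costs $k$ products with $A$ and $O(k^2N)$ further operations. Following the use of a Newton starting point as a preconditioner in \cite{G}, we apply GMRES \cite{Saad} to
\begin{equation}\label{prec}
Y(A)\Phi_{\ell+1}(A)\B p=Y(A)\B a .
\end{equation}
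The preconditioner requires no linear solves with $A$ and no inverse of lower order.

\begin{algorithm}
\caption{Approximation of $\Psi_{\ell+1}(A)\B a$ for $\ell\ge1$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Compute} the $k\times k$ matrices $M_1=K_\ell^{-1}$ and $M_0=M_1K_{\ell-1}M_1$;
\State \textbf{Define} ${\tt prec}(\B z)=(M_0\otimes I-M_1\otimes A)\B z$;
\State \textbf{Define} ${\tt op}(\B z)={\tt prec}(\Phi_{\ell+1}(A)\B z)$;
\State \textbf{return} ${\tt gmres}({\tt op},{\tt prec}(\B a))$
\end{algorithmic}
\end{algorithm}

Suppose that $A$ is dissipative, that is, $A+A^*$ is negative semidefinite. We use the matrix-valued form of von Neumann's inequality for a half-plane (see \cite{BB}). It states that
\begin{equation}\label{vn}
\|M(A)\|\le\sup_{\Re z\le0}\|M(z)\|
\end{equation}
for every matrix function $M$ which is analytic and bounded on $\Re z\le0$.

By \eqref{char}, the entries in the first row of $C(z)-C_\infty$ are, up to sign, the coefficients of the polynomial $\sum_jv_jx_j(z)Q_j(s)$. They are bounded on $\Re z\le0$, since $\|\B x(z)\|\le1$. Also $|\phi_n(z)|\le1/n!$ there, by \eqref{phi}. Hence there is a constant $\Gamma$, depending only on $\ell$ and $d_1,\dots,d_k$, such that
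\[
\|\Psi_{\ell+1}(z)-Y(z)\|\le\Gamma,\qquad \|W(z)\|\le\Gamma\qquad\text{for }\Re z\le0 .
\]
The matrix $W$ in \eqref{W} has rank at most one and trace $1-\mu$, so that $W^2=(1-\mu)W$. For $R=I-\omega Y\Phi_{\ell+1}=(1-\omega)I+\omega W$, induction on $m$ gives
\[
R^m=(1-\omega)^mI+\omega\sum_{i=0}^{m-1}(1-\omega)^i(1-\omega\mu)^{m-1-i}\,W .
\]
Thus $\|R(z)^m\|\le\varrho^m+\Gamma m\varrho^{m-1}$, and by \eqref{vn} the same bound holds for $R(A)^m$. Finally, GMRES minimizes the residual over all polynomials of degree at most $m$ with value $1$ at the origin, and $(1-\omega t)^m$ is one of them. We conclude as follows.

\begin{proposition}\label{pgmres}
Let $\ell\ge1$, and let $\varrho<1$ be given by \eqref{const}. There is a constant $\Gamma$, depending only on $\ell$ and $d_1,\dots,d_k$, such that for every $N$ and every dissipative $A\in\mathbb C^{N\times N}$
\[
\|\Psi_{\ell+1}(A)-Y(A)\|\le\Gamma,
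\]
and the residuals $\B r_m$ of GMRES applied to \eqref{prec} satisfy
\[
\|\B r_m\|\le\bigl(\varrho^m+\Gamma m\varrho^{m-1}\bigr)\|\B r_0\|,\quad m\ge1 .
\]
\end{proposition}

The first inequality is a stability estimate for the inverse problem. Up to a uniformly bounded operator, the source is obtained from the data by one application of $A$.

\section{Examples}\label{sex}

The computations in this section are exact.
\begin{enumerate}
\item {\tt One unknown vector.} For $k=1$ we have $C_\infty=\ell$, $v_1=\sqrt\ell$ and $\eta=1/\ell$. Then \eqref{char} and Proposition \ref{pxy} give
\begin{equation}\label{disc}
\Bigl|\frac{\phi_\ell(z)}{\phi_{\ell+1}(z)}-\ell\Bigr|\le1,\qquad \Re z\le0,\ \ \ell\ge1 .
\end{equation}
The ratio is not constant, so the inequality is strict for $\Re z<0$. The preconditioner \eqref{Y} for $\phi_{\ell+1}(A)$ is $\ell!\,(\ell I-A)$. For the two problems of \cite{G} with dissipative $A$, the matrix $I-A$ can therefore take the place of $\psi_1(A)$.

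\item {\tt A source with a gap.} Let the source be $\B p_1+t^2\B p_2/2$, and let $\B w_1,\B w_2$ be given. The coefficient matrix and its preconditioner are
\[
\Phi_2(z)=\begin{bmatrix}\phi_2(z)&\phi_4(z)\\ \phi_3(z)&\phi_5(z)\end{bmatrix},\qquad
Y(z)=\begin{bmatrix}z-1&8-4z\\36-12z&24z-96\end{bmatrix}.
\]
Here $\ell=1$, $(b_1,b_2)=(2,4)$ and $(c_1,c_2)=(3/2,1/2)$. At $z=0$ formula \eqref{mu} gives $\delta=7/8$. In agreement with this,
\[
Y(0)\Phi_2(0)=\begin{bmatrix}5/6&1/40\\2&7/10\end{bmatrix}
\]
has the eigenvalues $1$ and $8/15$.

\item {\tt Point values in place of moments.} Let $z=-3\log2+3\pi\iu$, so that $e^{z/3}=-1/2$. The function $u(t)=e^{zt}-1+9t/8$ vanishes at $t=0$, $2/3$ and $1$, while $u'-zu$ is a polynomial of degree one. Thus a source $p_1+tp_2$ is not determined by $u(0)$, $u(2/3)$ and $u(1)$, although $\Re z<0$.

\item {\tt Two arbitrary moments.} For $k=2$ the moments need not be consecutive. We show that, for all integers $\ell,a,d\ge1$,
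\begin{equation}\label{two}
\phi_\ell(z)\phi_{\ell+a+d}(z)\ne\phi_{\ell+a}(z)\phi_{\ell+d}(z),\qquad \Re z<0 .
\end{equation}
For $a=1$ this is Proposition \ref{pinv}. For $a\ge2$ let $\sigma_n=\phi_n(z)/\phi_{n+1}(z)$. By \eqref{disc} we have $|\sigma_n|<n+1\le n+a-1<|\sigma_{n+a}|$. Hence the quotient of the two sides of \eqref{two}, which is $\prod_{n=\ell}^{\ell+d-1}\sigma_n/\sigma_{n+a}$, has modulus less than $1$.
\end{enumerate}

\section{Conclusions and Future Work}\label{scon}

We have shown that $k$ consecutive moments determine a polynomial source with any $k$ prescribed exponents when the spectrum of $A$ lies in the open left half-plane. For each order we have found the largest abscissa which guarantees invertibility for all $k$ and all exponents. The same determinantal identity leads to Newton iterations and, for dissipative matrices and orders at least two, to a uniformly convergent Krylov-type method.

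Two questions remain. The first is whether gaps may be allowed in the moments as well as in the exponents, that is, whether every minor of the infinite matrix $[\phi_{i+j+1}(z)]_{i,j\ge0}$ is nonzero for $\Re z<0$. Proposition \ref{pinv} settles the minors with consecutive rows and, by symmetry, those with consecutive columns. Relation \eqref{two} settles all minors of order two. We have no proof for the others. The second question concerns rounding errors, since our analysis is in exact arithmetic. The Vandermonde-type matrices $K_\ell$ become ill conditioned as $k$ grows, and the constant $\Gamma$ depends on the exponents. An implementation for large $k$ will probably need orthogonal bases for the source and for the moments.

\end{document}
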